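\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xt}{\bm{\mathcal{X}}}
\newcommand{\Gt}{\bm{\mathcal{G}}}
\newcommand{\Tt}{\bm{\mathcal{T}}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\fTT}{f_{\mathrm{TT}(R)}}
\newcommand{\TT}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lp}[2]{\Bigl\|\,#1\,\Bigr\|_{L^{#2}}}
\DeclareMathOperator{\Var}{Var}

\title{Rademacher Tensor Train Random Projections:\\ A Short Proof by Comparison of Moments}
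\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections (RPs) whose rows are stored in the Tensor Train (TT) format can be applied to tensors that are far too large for a dense RP. Rakhshan and Rabusseau~\cite{RR21} proved that such a map is a Johnson-Lindenstrauss transform (JLT) when its cores have Rademacher entries, with the same bounds on the variance and the embedding size as for Gaussian entries. We give a short, self-contained proof of both bounds for both distributions. Its main tool is the fact that the expectation of a polynomial with nonnegative coefficients increases with the moments of its independent variables. Used once, together with the triangle inequality, this fact replaces the fourth-moment computations. Used a second time, it replaces hypercontractivity. The variance bound is recovered exactly, and the embedding size is obtained with an explicit absolute constant.
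\end{abstract}

\section{Introduction}

A tensor of order $N$ has a number of entries exponential in $N$, so computations with high-order tensors depend on compressed formats. In the Tensor Train (TT) format~\cite{Ose11}, a tensor is described by $N$ small cores, and at fixed rank the storage cost is linear in $N$.

Random projections (RPs) compress data in another way, by mapping them to a space of low dimension while almost preserving distances~\cite{JL84}. Achlioptas~\cite{Ach03} showed that a matrix of random signs does this as well as a Gaussian matrix. Rakhshan and Rabusseau combined the two kinds of compression by taking each row of the projection to be a random TT tensor, first with Gaussian cores~\cite{RR20} and then with Rademacher cores~\cite{RR21}. Their proof has three stages. They establish two fourth-moment estimates for random matrices, using Isserlis' theorem and Wishart moments in the Gaussian case and an enumeration of index patterns in the Rademacher case. They apply these estimates along a sequence of matricizations to bound the variance. They then pass from the variance to a tail bound through the hypercontractive concentration inequality for polynomials (see~\cite{SS12}).

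Gaussian cores have since been studied further. Cama\~no et al.~\cite{CEMT26} compute the whole fourth-moment tensor of a row, which implies the variance bound. Bujanovi\'c et al.~\cite{BKO26} bound the moments of all orders by following partial contractions of the cores with unfoldings of the input. Cazeaux et al.~\cite{CDF26} analyze a related sketch with blocks of rows, using the strong JL moment property of Ahle et al.~\cite{AK19,AKK20}; their embedding theorem needs a rank that grows with $N$. To our knowledge, the existing proof of the full result of~\cite{RR21}, for Rademacher cores of any rank, is still the three-stage one.

We simplify this proof in two places. First, we view each core as a classical RP applied to a single \emph{vector}. Its moments are at most those of a chi-squared variable, and the triangle inequality carries this bound from one core to the next. No matrix moment identity or case analysis is needed, and all even moments of a row come out together. Second, we show that the centered sum over the rows can be compared, monomial by monomial, with a sum of Gaussians. Markov's inequality then gives the embedding size, without hypercontractivity or any other concentration theorem.

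The ingredients have earlier sources. Termwise comparison of signs with Gaussians is the classical proof of Khintchine's inequality, and Lemma~\ref{lem:core} is essentially due to Achlioptas~\cite{Ach03}. Contracting one core at a time is the strategy of~\cite{RR20}. The triangle inequality over blocks is a device of~\cite{AK19,AKK20}, used for tensor trains in~\cite[Section~6.2]{CDF26}, and for Gaussian cores a bound of the type of Lemma~\ref{lem:row} is in~\cite{BKO26}. Symmetrization is standard. Our contribution is to arrange these ideas so that they prove the whole theorem with no further input.

\section{Preliminaries}

We write $\vb$, $\Ab$ and $\Xt$ for vectors, matrices and tensors, and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\norm{\cdot}$, and $\norm{\xi}_{L^p}=(\EE|\xi|^p)^{1/p}$ for a random variable $\xi$. The letters $g,g_i,g_i'$ stand for independent standard Gaussians. Their odd moments vanish, and $\EE g^j=(j-1)!!=1\cdot3\cdots(j-1)$ for even $j$. A Rademacher variable is uniform on $\{-1,1\}$. Logarithms are natural.

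\subsection{Tensors}

The space $\RR^{d_1\times\dots\times d_N}$ carries the entrywise inner product $\langle\cdot,\cdot\rangle$ and the associated Frobenius norm $\norm{\cdot}_F$. Fix a rank $R\ge1$, and put $R_0=R_N=1$ and $R_n=R$ for $0<n<N$. A core $\Gt^n\in\RR^{R_{n-1}\times d_n\times R_n}$ is a list of $d_n$ matrices $\Gb^n_i=\Gt^n_{:,i,:}$ of size $R_{n-1}\times R_n$. The TT tensor with cores $\Gt^1,\dots,\Gt^N$ has entries
\[
\TT{\Gt^1,\dots,\Gt^N}_{i_1,\dots,i_N}=\Gb^1_{i_1}\Gb^2_{i_2}\cdots\Gb^N_{i_N}.
\]

\subsection{Random Projection and Moments}

A classical RP into $\RR^r$ is a map $\vb\mapsto\Ab\vb/\sqrt r$, where $\Ab$ has $r$ rows and i.i.d.\ standard Gaussian or i.i.d.\ Rademacher entries. In the Gaussian case $\norm{\Ab\vb}^2$ is distributed as $\norm{\vb}^2\chi^2_r$, where $\chi^2_r=g_1^2+\dots+g_r^2$ has $p$-th moment $r(r+2)\cdots(r+2p-2)$. For integers $p\ge1$ we therefore set
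\[
\mu_p(r)=\norm{\chi_r^2/r}_{L^p}=\prod_{j=0}^{p-1}\Bigl(1+\frac{2j}{r}\Bigr)^{1/p}.
\]
This quantity is nondecreasing in $p$. From the definition and the AM--GM inequality,
\begin{equation}\label{eq:mu}
\mu_p(1)^p=(2p-1)!!,\qquad \mu_2(r)^2=1+\frac2r,\qquad \mu_p(r)\le1+\frac{p-1}{r}\le p .
\end{equation}

\paragraph{Comparison of moments.}
Let $\xi=(\xi_i)$ and $\eta=(\eta_i)$ each be a finite family of independent random variables, with $0\le\EE\xi_i^j\le\EE\eta_i^j$ for all $i$ and all $j\in[q]$. Then
\begin{equation}\label{eq:compare}
\EE\,Q(\xi)\le\EE\,Q(\eta)\quad\text{for every polynomial $Q$ of degree at most $q$ with nonnegative coefficients.}
\end{equation}
Indeed, by independence the expectation of each monomial is a product of such moments.

\section{Random Projections based on the Tensor Train Decomposition}

\subsection{Variance of the Tensor Train Random Projection}

We recall the map of Rakhshan and Rabusseau.\footnote{In~\cite{RR21} the factor $R^{-(N-1)/2}$ is printed both in the definition of the distribution and in that of the map. It has to be applied only once, as in~\cite{RR20}, for the map to be an expected isometry.}

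\begin{definition}\label{def:row}
A \emph{TT-Gaussian (resp.\ TT-Rademacher) tensor of rank $R$} is a random tensor
\[
\Tt=R^{-(N-1)/2}\,\TT{\Gt^1,\dots,\Gt^N}
\]
in which all core entries are independent standard Gaussian (resp.\ Rademacher) variables.
\end{definition}

\begin{definition}\label{def:map}
Let $\Tt_1,\dots,\Tt_k$ be independent copies of $\Tt$. The \emph{TT Gaussian (resp.\ TT Rademacher) random projection} $\fTT:\RR^{d_1\times\dots\times d_N}\to\RR^k$ is given by $\fTT(\Xt)_i=\langle\Tt_i,\Xt\rangle/\sqrt k$.
\end{definition}

The main result of~\cite{RR21} consists of Theorems~\ref{thm:var} and~\ref{thm:JL}. The first says that $\fTT$ is an expected isometry whose variance vanishes as $k$ grows.

\begin{theorem}\label{thm:var}
For Gaussian or Rademacher cores and every $\Xt\in\RR^{d_1\times\dots\times d_N}$,
\begin{itemize}
\item $\EE\norm{\fTT(\Xt)}^2=\norm{\Xt}_F^2$,
\item $\Var\bigl(\norm{\fTT(\Xt)}^2\bigr)\le\frac1k\bigl(3(1+\frac2R)^{N-1}-1\bigr)\norm{\Xt}_F^4$.
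\end{itemize}
\end{theorem}

The proof uses two lemmas, one about a single core and one about a single row. In both, $p\ge1$ is an integer.

\begin{lemma}\label{lem:core}
For a classical RP into $\RR^r$ and a fixed vector $\vb$, we have $\EE\norm{\Ab\vb/\sqrt r}^{2p}\le\mu_p(r)^p\norm{\vb}^{2p}$, with equality if $p=1$.
\end{lemma}

\begin{proof}
For Gaussian entries, equality holds by the definition of $\mu_p(r)$. For Rademacher entries, changing the signs of columns of $\Ab$ preserves its distribution, so we may assume that $\vb$ has nonnegative entries. Then $\norm{\Ab\vb}^{2p}$ is a polynomial in the entries of $\Ab$ with nonnegative coefficients. The odd moments of a sign are $0$ and its even moments are $1$, so by~\eqref{eq:compare} the expectation is at most the Gaussian one. For $p=1$ only the first two moments occur, and these agree.
\end{proof}

\begin{lemma}\label{lem:row}
For $\Tt$ as in Definition~\ref{def:row} and every $\Xt$,
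\[
\EE\langle\Tt,\Xt\rangle^{2p}\le(2p-1)!!\;\mu_p(R)^{p(N-1)}\,\norm{\Xt}_F^{2p},
\]
with equality if $p=1$.
\end{lemma}

\begin{proof}
Define the contraction $F_n:\RR^{d_1\times\dots\times d_n}\to\RR^{R_n}$ with the first $n$ cores by $F_0(x)=x$ for $x\in\RR$ and
\[
F_n(\Xt)=\frac1{\sqrt{R_n}}\sum_{i=1}^{d_n}(\Gb^n_i)^\ts F_{n-1}(\Xt_i),
\]
where $\Xt_i=\Xt_{:,\dots,:,i}$ are the slices along the last mode. Unrolling the recursion gives $F_N(\Xt)=\langle\Tt,\Xt\rangle$.

The right-hand side is a classical RP $\Ab\vb/\sqrt{R_n}$: the matrix is $\Ab=[(\Gb^n_1)^\ts\ \cdots\ (\Gb^n_{d_n})^\ts]$, and $\vb$ is the concatenation of the vectors $F_{n-1}(\Xt_i)$. Since $\vb$ depends only on the earlier cores, it is independent of $\Ab$. Lemma~\ref{lem:core}, applied conditionally on $\vb$, and the triangle inequality in $L^p$ give
\[
\Lp{\norm{F_n(\Xt)}^2}{p}
\le\mu_p(R_n)\,\Lp{\sum_i\norm{F_{n-1}(\Xt_i)}^2}{p}
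\le\mu_p(R_n)\sum_i\Lp{\norm{F_{n-1}(\Xt_i)}^2}{p}.
\]
As $\sum_i\norm{\Xt_i}_F^2=\norm{\Xt}_F^2$, induction on $n$ bounds the left-hand side by $\mu_p(R_1)\cdots\mu_p(R_n)\norm{\Xt}_F^2$. For $n=N$ this is $\mu_p(1)\mu_p(R)^{N-1}\norm{\Xt}_F^2$, whose $p$-th power is the claimed bound. If $p=1$, both inequalities in the display are equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The variable $\norm{\fTT(\Xt)}^2$ is the average of $k$ independent copies of $\langle\Tt,\Xt\rangle^2$. By Lemma~\ref{lem:row} with $p=1$ and $p=2$, each copy has mean $\norm{\Xt}_F^2$ and second moment at most $3(1+2/R)^{N-1}\norm{\Xt}_F^4$.
\end{proof}

\subsection{Embedding Size of the Tensor Train Random Projection}

Applying~\eqref{eq:compare} once more, now to the sum over the rows, turns Lemma~\ref{lem:row} into the JL property.

\begin{theorem}\label{thm:JL}
Let $P\subset\RR^{d_1\times\dots\times d_N}$ consist of $m$ tensors, let $\varepsilon,\delta>0$, and put $L=\max\{1,\log(m/\delta)\}$. For Gaussian or Rademacher cores, if
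\[
k\ge16e^4\,\varepsilon^{-2}\,(1+2/R)^{N-1}L^{2N},
\]
then with probability at least $1-\delta$ every $\Xt\in P$ satisfies $\bigl|\norm{\fTT(\Xt)}^2-\norm{\Xt}_F^2\bigr|\le\varepsilon\norm{\Xt}_F^2$.
\end{theorem}

\begin{proof}
Fix $\Xt$ with $\norm{\Xt}_F=1$, and let $y_i=\langle\Tt_i,\Xt\rangle$ and $Z=\frac1k\sum_{i=1}^k(y_i^2-1)$. By homogeneity and a union bound, it suffices to show that $\PP(|Z|>\varepsilon)\le e^{-L}$. Put $q=2\lceil L/4\rceil$ and $K=\mu_q(R)^{N-1}$, and note that $L/2\le q\le2L$.

Let $(\tilde y_i)$ be an independent copy of $(y_i)$. The variables $D_i=y_i^2-\tilde y_i^2$ are independent and symmetric, so their odd moments vanish. For even $j\in[q]$, the bound $|D_i|\le\max\{y_i^2,\tilde y_i^2\}$ and Lemma~\ref{lem:row} give
\begin{equation}\label{eq:D}
\EE D_i^j\le2\,\EE y_i^{2j}\le2K^j(2j-1)!!\le2K^j(2q)^{j/2}(j-1)!!\le\EE\bigl(2K\sqrt q\,g_i\bigr)^j .
\end{equation}
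In the third step we bounded each of the $j/2$ factors $j+1,j+3,\dots,2j-1$ by $2q$. We now use Jensen's inequality in the variables $\tilde y_i$, which satisfy $\EE\tilde y_i^2=1$, and then~\eqref{eq:compare} with $Q(\xi)=(\sum_i\xi_i)^q$:
\begin{equation}\label{eq:Z}
\norm{Z}_{L^q}\le\frac1k\Lp{\sum_iD_i}{q}\le\frac{2K\sqrt q}{k}\Lp{\sum_ig_i}{q}=\frac{2K\sqrt q}{\sqrt k}\,\norm{g}_{L^q}\le\frac{2Kq}{\sqrt k}.
\end{equation}

If $L\le4$, then $q=2$ and $\mu_q(R)^2=1+2/R$. If $L>4$, then $\mu_q(R)\le q\le L$ by~\eqref{eq:mu}. In both cases $2Kq\le4(1+2/R)^{(N-1)/2}L^N$, so the assumption on $k$ gives $\norm{Z}_{L^q}\le e^{-2}\varepsilon$. By Markov's inequality, $\PP(|Z|>\varepsilon)\le e^{-2q}\le e^{-L}$.
\end{proof}

This completes the proof. The first remark below relates our statement to the original one, and the second records a by-product.

\begin{remark}
The condition in~\cite{RR21} reads $k\gtrsim\varepsilon^{-2}(1+2/R)^N\log^{2N}(m/\delta)$, and only $\delta<1$ is of interest. Theorem~\ref{thm:JL} gives this with an absolute constant whenever $m/\delta\ge e$, in particular for all $m\ge3$. When $m/\delta<e$, the logarithm has to be read as $L$, since otherwise no absolute constant works. Indeed, one could take $R$ with $(1+2/R)\log^2(m/\delta)<1$ and then $N$ so large that $k=1$ is allowed for an arbitrarily small $\varepsilon$. But for Gaussian cores $\langle\Tt,\Xt\rangle$ is a centered Gaussian given all cores but one, so a single row succeeds with probability only $O(\varepsilon)$.
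\end{remark}

\begin{remark}\label{rem:large}
A different comparison variable gives more when the rank is large. For even $j$,
\[
(2j-1)!!=\prod_{l=1}^{j/2}(4l-3)(4l-1)\le\prod_{l=1}^{j/2}(4l-2)^2=\EE(2g_ig_i')^j,
\]
so~\eqref{eq:D} can be replaced by $\EE D_i^j\le\EE(3Kg_ig_i')^j$. The sum $\sum_ig_ig_i'$ is distributed as $g\sqrt{\chi^2_k}$ with independent factors, so by~\eqref{eq:mu} the bound~\eqref{eq:Z} becomes $\norm{Z}_{L^q}\le3K\sqrt{q(k+q)}/k$. If $R\ge NL$, then $K\le e^{Nq/R}\le e^2$. For such ranks and $\varepsilon\le1$, the classical embedding size $k\gtrsim\varepsilon^{-2}L$ therefore suffices for both distributions. An improvement of this kind was anticipated for Gaussian cores in~\cite[Remark~4.3]{CDF26}.
\end{remark}

\section{Conclusion}

We gave an elementary proof of the variance bound and the embedding size of Rakhshan and Rabusseau~\cite{RR21}, for Rademacher and Gaussian cores of every rank. One comparison of moments handles a core, the triangle inequality handles a row, and the same comparison handles the sum over the rows. It would be interesting to know whether an equally short argument applies to tensor networks with cycles, where a core is no longer a classical RP of a single vector.

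\end{document}
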